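\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\oX}{\mathring{X}}

\begin{document}
\title[Subgradient projections for subanalytic inequalities]{Local convergence of
subgradient projections for all subanalytic Lipschitz inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider finitely many inequalities in $\R^n$ given by locally Lipschitz
subanalytic functions. We project onto linearizations of violated
inequalities, in any order and in any blocks, with relaxation parameters in a
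compact subinterval of $(0,2)$. We prove that this method is well defined and
convergent when it starts close enough to a solution, and that its limit
satisfies every inequality examined infinitely often. No form of convexity, no
constraint qualification and no error bound is assumed. The Fej\'er inequality
of the convex theory holds up to a factor that tends to one near the solution.
The proof constructs a locally strongly convex function whose gradient is
tangent to a Lipschitz stratification.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $f_1,\dots,f_m:\R^n\to\R$ be locally Lipschitz. This paper is about the
\emph{Nonconvex Inequality Problem}
\begin{equation}
\mbox{(NIP):}\quad\mbox{Find }x\in\R^n\mbox{ s.t. }f_i(x)\le0\mbox{ for }i=1,\dots,m.
\label{eq:NIP}
\end{equation}
A basic method picks a violated inequality and a subgradient
$s\in\partial f_i(x_k)$, and sets
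\begin{equation}
x_{k+1}=x_k+\lambda_k(p_k-x_k),\quad\mbox{where }\;
p_k=x_k-\frac{f_i(x_k)}{\|s\|^2}\,s .
\label{eq:step}
\end{equation}
Here $p_k$ is the projection of $x_k$ onto the halfspace defined by the
linearized inequality. This is the subgradient projection method
\cite{Pol69,Rob76,CL82}, also known as the subgradient method with Polyak's
step size. If the $f_i$ are convex, the halfspace contains every solution
$\bar x$, and so
\begin{equation}
\|x_k-\bar x\|^2+\sum_{j<k}\lambda_j(2-\lambda_j)\|x_j-p_j\|^2\le\|x_0-\bar x\|^2 .
\label{eq:fejer}
\end{equation}
This Fej\'er inequality yields convergence whenever a solution exists; see
\cite{BB96}. The Slater condition is needed only for more, such as the finite
termination that Fukushima \cite{Fuk82} obtained by shifting the halfspaces.

Pang \cite{Pan14} carried Fukushima's theorem over to a nonconvex function $f$
on a Hilbert space, for starting points near a zero $\bar x$. He assumed that
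$f$ is approximately convex at $\bar x$ and that $0\notin\partial f(\bar x)$.
Later local results for \eqref{eq:step} also combine a substitute for
convexity with a regularity condition. Linear convergence was proved under a
linear error bound for weakly convex functions in \cite{DDMP18}, and for
functions that are uniformly semismooth along the solution set in \cite{CD22}.
In each of these analyses the halfspace contains the nearest solution, up to a
small relative error. The framework of zero-convex functions \cite{CR15}
requires it to contain all solutions. Simple semialgebraic functions have
neither property (Example \ref{ex:rate}), and the distance to $\bar x$ can
already increase for $f(t,u)=|u-t^2|$ and $\bar x=0$. This leaves open whether
the most basic convex theorem, which asks for nothing but a solution, has a
local nonconvex counterpart.

We mention two related problems. The Set Intersection Problem is the case
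$f_i=d(\cdot,K_i)$, in which \eqref{eq:step} includes the relaxed projections
onto the sets $K_i$. Local convergence for nonconvex sets has been proved under
transversality or regularity conditions \cite{LLM09,DIL15,NR16,Pan15}. For two
semialgebraic sets with no such condition, \cite{DIL15} shows that alternating
projections locally approach the intersection. The second problem is the
minimization of one tame function by subgradient steps of prescribed small
size. Lai and Song \cite{LS25} used Lipschitz stratifications to prove that
bounded sequences with steps of order $1/k$ converge, and rates are studied in
\cite{CS26}. The step sizes in \eqref{eq:step} are not prescribed and may be
unbounded.

\subsection{Contributions of this paper}

We assume only that the $f_i$ are locally Lipschitz and subanalytic. Theorem
\ref{thm:main} shows that for $x_0$ near any solution $\bar x$ and
$\lambda_k\in[\epsilon,2-\epsilon]$, the iteration is well defined and
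converges. Moreover, \eqref{eq:fejer} holds with its right side multiplied by
a factor that tends to $1$ as $x_0\to\bar x$. The inequalities may be taken in
any order, and the limit satisfies all those that are examined infinitely
often. One may also project onto a polyhedron formed from several subgradients,
as in \cite{Pan14}, and from several violated inequalities. This is a Newton
step for the violated part of the system.

For instance, Newton's iteration $x\mapsto x-g(x)\nabla g(x)/\|\nabla g(x)\|^2$
for one real analytic equation converges to a zero of $g$ from every point
close enough to a given zero, however singular that zero is. We have not found
this in the literature even for polynomials. The same conclusion holds for the
nonlinear Kaczmarz method for analytic systems, and for Polyak's method near a
global minimizer of a locally Lipschitz semialgebraic function.

The proof replaces the squared distance by a potential (Theorem
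\ref{thm:potential}). This is a strongly convex function $V$ near $\bar x$
such that, for all $i$ with $f_i(\bar x)=0$ and all $s\in\partial f_i(x)$,
\[
\langle\nabla V(x),s\rangle=f_i(x)\log\frac1{|f_i(x)|}+O(|f_i(x)|).
\]
Its curvature along a segment of length $\ell$ is at most $\log(1/\ell)+O(1)$.
The two logarithms have the same coefficient, and this gives the full range
$\lambda_k<2$. If the $f_i$ are monomials, one can take
$V=\frac12\sum_jx_j^2\log(1/|x_j|)$. Resolution of singularities makes
functions monomial, but it does not preserve the metric, and hence does not
preserve gradients. We therefore apply it only to boundedly many points at a
time, and assemble $V$ with a Lipschitz stratification and Whitney's extension
theorem. The idea of controlling projections by a Whitney extension whose
gradient is tangent to the sets is due to Kirchheim, Kopeck\'a and M\"uller
\cite{KKM09,KKM11}, who treated affine subspaces.

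Our theorem is local and finite dimensional, and we do not estimate the size
of the neighborhood. It does not contain the theorem of \cite{Pan14}, since
exact finite termination fails in this generality even for $f(x)=x^2$. Instead,
Corollary \ref{cor:tol} bounds the number of iterations needed for a given
tolerance, with asymptotically the constant of the convex case.

\subsection{Notation}

Norms are Euclidean norms and the associated operator norms.
\begin{itemize}
\item $\B(x,r)$ is a closed ball, and $d(x,S)$ is the distance to a set $S$.
\item $\E(u):=u\log(1/\|u\|)$ for a vector or scalar $u$, with $\E(0):=0$.
\item $C^{1,1}$ is the class of functions with a globally Lipschitz gradient.
\item $C$ and the constants in $O(\cdot)$ may change from line to line. They
depend on the sets and functions under discussion, but never on points or
scales.
\end{itemize}

\section{Preliminaries}

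This section states the four classical theorems that we use and derives two
consequences.

\begin{defn}
(Clarke subdifferential \cite{Cla83}) For a locally Lipschitz $f:\R^n\to\R$,
the set $\partial f(x)$ is the convex hull of the limits of $\nabla f(y_k)$,
where $y_k\to x$ and $f$ is differentiable at $y_k$.
\end{defn}

\begin{defn}
(Subanalyticity \cite{BM88}) A subset of $\R^N$ is \emph{subanalytic} if it is
locally the projection of a bounded semianalytic set. A function is subanalytic
if its graph is.
\end{defn}

Semialgebraic functions and real analytic functions are subanalytic. So are
sums, products, maxima and compositions of continuous subanalytic functions,
and distance functions of nonempty closed subanalytic sets.

Lipschitz stratifications were introduced by Mostowski \cite{Mos85}. We use
Parusi\'nski's existence theorem, in its equivalent form for vector fields
\cite[Section 1]{Par94}; see also \cite[Section 2]{NV16}.

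\begin{thm}
\label{thm:strat}(Lipschitz stratification) Let $X\subset\R^N$ be compact and
subanalytic with $0\in X$, and let finitely many compact subanalytic subsets of
$X$ be given. There are compact subanalytic sets
$\emptyset=X^{-1}\subset X^0\subset\dots\subset X^N=X$ with $0\in X^0$ and the
following properties.
\begin{enumerate}
\item Each $\oX^j:=X^j\setminus X^{j-1}$ is empty or a smooth submanifold of
dimension $j$. Each given subset is a union of \emph{strata}, that is, of
connected components of the sets $\oX^j$.
\item Let $T_q$ be the tangent space at $q$ of the stratum through $q$. Call a
vector field $\zeta$ on a subset of $X$ \emph{tangent} if $\zeta(q)\in T_q$
throughout. If $X^{j-1}\subset Y\subset X^j$, then every $K$-Lipschitz tangent
field on $Y$ extends to a $CK$-Lipschitz tangent field on $X$.
\end{enumerate}
\end{thm}

\begin{thm}
\label{thm:pieces}(Quasiconvex pieces \cite{Kur92}) A bounded subanalytic set
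has a finite partition into subanalytic sets $M$ such that any $p,q\in M$ are
joined in $M$ by a path of length at most $C\|p-q\|$.
\end{thm}

\begin{thm}
\label{thm:whitney}(Whitney extension \cite[Chapter VI]{Ste70}) Let
$Y\subset\R^N$ be bounded and let $\nu:Y\to\R^N$ be Lipschitz. Suppose that
$|\langle\nu(p),q-p\rangle|\le C\|p-q\|^2$ for all $p,q\in Y$. Then some
$\Phi\in C^{1,1}(\R^N)$ satisfies $\Phi=0$ and $\nabla\Phi=\nu$ on $Y$.
\end{thm}

\begin{thm}
\label{thm:unif}(Uniformization with normal crossings \cite[Theorem 0.1 and
Section 4]{BM88}) Let $B$ be a compact subanalytic subset of a Euclidean space,
and let finitely many analytic functions $g$ on that space be given. Then
$B=\pi(Z)$ for an analytic map $\pi$ on a compact analytic manifold $Z$ with
the following property. Each point of $Z$ has a chart in which every
$g\circ\pi$ is either identically zero or a monomial times a nowhere vanishing
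analytic function.
\end{thm}

Fix a stratification as in Theorem \ref{thm:strat}. Let $\Pi_q$ be the
orthogonal projection onto $T_q$, let $\Pi_q^\perp:=I-\Pi_q$, and let
$d_j:=d(\cdot,X^j)$, with $d_{-1}=\infty$. For $w\in T_q$, let $[w]_q$ be the
infimum of the Lipschitz constants of the tangent fields $\zeta$ on $X$ with
$\zeta(q)=w$. Since $\Pi_p^\perp w=\Pi_p^\perp(\zeta(q)-\zeta(p))$, we have
\begin{equation}
\|\Pi_p^\perp w\|\le[w]_q\,\|p-q\|\quad\mbox{for all }p\in X.
\label{eq:bracket}
\end{equation}

\begin{prop}
\label{prop:chain}(Extending one tangent vector) Let $q\in\oX^j$ with $j\ge1$,
and let $\hat q$ be a nearest point to $q$ in $X^{j-1}$. For $w\in T_q$ and
$\hat w\in T_{\hat q}$,
\begin{equation}
[w]_q\le C\Big([\hat w]_{\hat q}+\frac{\|w-\hat w\|}{d_{j-1}(q)}\Big).
\label{eq:chain}
\end{equation}
In particular, for all $j\ge0$, $q\in\oX^j$, $w\in T_q$ and $p\in X$,
\begin{equation}
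[w]_q\le\frac{C\|w\|}{d_{j-1}(q)}\quad\mbox{and}\quad
\|\Pi_p^\perp\Pi_q\|\le\frac{C\|p-q\|}{d_{j-1}(q)}.
\label{eq:verdier}
\end{equation}
\end{prop}

\begin{proof}
Let $\zeta$ be a $K$-Lipschitz tangent field with $\zeta(\hat q)=\hat w$. For
$p\in X^{j-1}$ we have $\|\hat q-p\|\le2\|q-p\|$, and so
\[
\|w-\zeta(p)\|\le\big(\|w-\hat w\|/d_{j-1}(q)+2K\big)\|q-p\|.
\]
Apply Theorem \ref{thm:strat}(2) to the field on $X^{j-1}\cup\{q\}$ that equals
$\zeta$ on $X^{j-1}$ and $w$ at $q$. This gives \eqref{eq:chain}. Taking
$\hat w=0$ and using \eqref{eq:bracket} gives \eqref{eq:verdier}, which is
trivial for $j=0$.
\end{proof}

The next proposition is our only use of resolution of singularities. The
vectors in it depend on the whole tuple of points, but the constant does not.

\begin{prop}
\label{prop:velocity}(Logarithmic velocities) For each $h$ there is $C$ such
that any $p_1,\dots,p_h\in X$ admit vectors $\dot p_a\in T_{p_a}$ with
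\[
\|\dot p_a-\dot p_b-\E(p_a-p_b)\|\le C\|p_a-p_b\|\quad\mbox{for all }a,b.
\]
\end{prop}

\begin{proof}
It is enough to treat tuples with $p_a\in\oX^{j_a}$ for fixed $j_1,\dots,j_h$.
Apply Theorem \ref{thm:unif} to $B=X^{j_1}\times\dots\times X^{j_h}$, taking
for $g$ all coordinates of all differences $p_a-p_b$. Cover $Z$ by finitely
many compact sets, each inside one of the charts. Given the tuple, choose a
preimage in one of these sets, with coordinates $u=(u_i)$. Put
\[
\theta:=(\E(u_i))_i\quad\mbox{and}\quad(\dot p_1,\dots,\dot p_h):=D\pi(u)\theta .
\]
Near the tuple, $B$ coincides with the manifold $\prod_a\oX^{j_a}$. Hence
$\dot p_a\in T_{p_a}$.

Let $g$ be a coordinate of $p_a-p_b$, and let $\dot g=D(g\circ\pi)(u)\theta$ be
the same coordinate of $\dot p_a-\dot p_b$. Suppose $g\circ\pi=u^\alpha U(u)$.
The quantities $\theta$, $DU$ and $\log|U|$ are bounded on our compact sets. If
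$g\ne0$, we get
\[
\dot g=g\sum_{i:\,\alpha_i>0}\alpha_i\log\frac1{|u_i|}+g\,\frac{DU(u)\theta}{U(u)}
=\E(g)+O(|g|).
\]
If $g=0$, then either $g\circ\pi\equiv0$, or $u_i=\theta_i=0$ for some $i$ with
$\alpha_i>0$. In both cases $\dot g=0$. Finally, $|g|\log(r/|g|)\le r$ for
$r=\|p_a-p_b\|$, so $\E(g)$ differs from $g\log(1/r)$ by at most $r$.
\end{proof}

\section{A convex potential for the NIP}

We first construct a potential for a stratified set. We then apply the
construction to the graphs of the $f_i$.

\begin{thm}
\label{thm:tangent}(A potential with tangent gradient) Let $X\subset\B(0,1/2)$
and its stratification be as in Theorem \ref{thm:strat}. There are a $C^1$
function $W:\R^N\to\R$ and a constant $C$ such that
\begin{enumerate}
\item $\nabla W(q)\in T_q$ for all $q\in X$;
\item $\|\nabla W(q+u)-\nabla W(q)-\E(u)\|\le C\|u\|$ whenever $q\in X$,
$u\perp T_q$ and $\|u\|\le1$;
\item for all $z\in\R^N$ and $0<\|u\|\le1$,
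\[
\log\frac1{\|z\|+\|u\|}-C\le
\frac{W(z+u)-W(z)-\langle\nabla W(z),u\rangle}{\frac12\|u\|^2}
\le\log\frac1{\|u\|}+C .
\]
\end{enumerate}
\end{thm}

\begin{proof}
For $\rho\in(0,1]$, let $\psi_\rho(z):=\frac12d_j(z)^2$, where $j$ is the least
index with $d_j(z)\le\rho$. Let $\psi_\rho(z):=0$ if there is no such index.
Fix a smooth probability density supported in the unit ball, rescale it to
$\B(0,\rho/4)$, and let $\phi_\rho$ be its convolution with $\psi_\rho$. As
$0\le\psi_\rho\le\rho^2/2$,
\begin{equation}
\|D^a\phi_\rho\|\le C\rho^{2-a}\quad\mbox{for }a=0,1,2,3.
\label{eq:deriv}
\end{equation}
For $r\in(0,1]$, define a $C^1$ function and a symmetric matrix by
\[
W_0(z):=\int_0^1\phi_\rho(z)\,\frac{d\rho}\rho
\quad\mbox{and}\quad
H(z,r):=\int_r^1\nabla^2\phi_\rho(z)\,\frac{d\rho}\rho .
\]
We will take $W=W_0+\Phi$ with $\Phi\in C^{1,1}$.

Partition each $\oX^j$ as in Theorem \ref{thm:pieces}, and call the resulting
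sets $M$ \emph{pieces}. The pieces of $X^0$ are points. Put
\[
\beta(z,\rho):=\rho+\sum_M\min\Big\{\frac{d(z,M)}\rho,\frac\rho{d(z,M)}\Big\},
\]
where the sum is over all pieces. Each minimum has integral at most $2$ with
respect to $d\rho/\rho$. Hence
\begin{equation}
\int_0^1\beta(z,\rho)\,\frac{d\rho}\rho\le C\quad\mbox{for all }z\in\R^N.
\label{eq:dini}
\end{equation}
The rest of the proof consists of four claims.

\medskip
\textbf{Claim 1:} Write $\beta=\beta(z,\rho)$. The eigenvalues of
$\nabla^2\phi_\rho(z)$ lie in $[-C\beta,1+C\beta]$, and they are at least
$1-C\beta$ if $\rho\ge\|z\|$. If $z\in X$, then
$\|\Pi_z^\perp(\nabla^2\phi_\rho(z)-I)\|\le C\beta$.

By \eqref{eq:deriv}, we may assume that $\beta$ is below a small constant.
Every piece $M$ satisfies
\begin{equation}
d(z,M)\le\beta\rho\quad\mbox{or}\quad d(z,M)\ge\rho/\beta,
\label{eq:gap}
\end{equation}
and so the same alternative holds for each $d_j(z)$. If $d(z,X)\ge\rho/\beta$,
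then $\nabla^2\phi_\rho(z)=0$, $z\notin X$ and $\rho<\|z\|$, and we are done.

Otherwise let $j$ be least with $d_j(z)\le\beta\rho$. Then
$d_{j-1}(z)\ge\rho/\beta$, and $\psi_\rho=\frac12d_j^2$ on $\B(z,\rho/4)$. A
nearest point $y$ to $z$ in $X^j$ lies in $\oX^j$. We compare $X^j$ with the
affine space $A:=z+T_y$.

First let $p\in X^j\cap\B(z,2\rho)$. Then $p$ lies in a piece $M\subset\oX^j$,
and by \eqref{eq:gap} there is $p'\in M$ with $\|p'-z\|\le2\beta\rho$. Join
$p'$ to $p$ by a path $\gamma$ in $M$ of length $O(\rho)$. Along this path
$d_{j-1}\ge\rho/(2\beta)$, so \eqref{eq:verdier} gives
$\|\Pi_y^\perp\gamma'\|\le C\beta\|\gamma'\|$ almost everywhere. Integrating,
we get $d(p,A)\le C\beta\rho$.

Conversely, let $w\in T_y$ with $\|w\|\le\rho/4$. By \eqref{eq:verdier} there
is a $C\beta$-Lipschitz tangent field $\zeta$ with $\zeta(y)=w$. The set
$X^j\cap\B(y,\rho)$ is a compact subset of the manifold $\oX^j$, and
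$\|\zeta-w\|\le C\beta\rho$ on it. So the integral curve of $\zeta$ from $y$
exists for unit time, and it ends at $y+w+O(\beta\rho)$. Hence
$d_j(z+w)\le C\beta\rho$.

These two estimates show that $|d_j-d(\cdot,A)|\le C\beta\rho$ on
$\B(z,\rho/4)$. On this ball, $\psi_\rho$ therefore differs by $O(\beta\rho^2)$
from the quadratic function $\frac12d(\cdot,A)^2$. Differentiating the
convolution kernel twice gives
\[
\nabla^2\phi_\rho(z)=\Pi_y^\perp+O(\beta).
\]
If $\rho\ge\|z\|$, then $d_0(z)\le\rho$, so $j=0$ and $\Pi_y^\perp=I$. If
$z\in X$, then $\|\Pi_z^\perp\Pi_y\|\le C\beta$ by \eqref{eq:verdier}. Claim 1
follows.

\medskip
\textbf{Claim 2:} Let $\Phi\in C^{1,1}$ be arbitrary, and put $W=W_0+\Phi$ and
$\xi=\nabla W$. Then (2) and (3) hold. Moreover, for all $q\in X$ and
$\|u\|\le1$,
\begin{equation}
\Pi_q^\perp\big(\xi(q+u)-\xi(q)-\E(u)\big)=O(\|u\|).
\label{eq:normal}
\end{equation}

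For $\|u\|\le r\le1$ we have
\begin{equation}
\xi(z+u)-\xi(z)=H(z,r)u+O(r).
\label{eq:taylor}
\end{equation}
Indeed, by \eqref{eq:deriv} the scales $\rho<r$ contribute $O(r)$, and the
Taylor remainders at the scales $\rho\ge r$ total at most
$C\int_r^1r^2\rho^{-2}\,d\rho\le Cr$. The function $\Phi$ contributes $O(r)$.

By Claim 1 and \eqref{eq:dini}, the eigenvalues of $H(z,r)$ lie between
$\log(1/(\|z\|+r))-C$ and $\log(1/r)+C$. Integrating \eqref{eq:taylor} along
the segment $[z,z+u]$, with $r=\|u\|$ fixed, gives (3). In the same way,
\[
\big\|\Pi_q^\perp\big(H(q,r)-\log(1/r)I\big)\big\|\le C\quad\mbox{for }q\in X.
\]
With \eqref{eq:taylor}, this gives \eqref{eq:normal}. Since $H$ is symmetric,
the same bound holds with $\Pi_q^\perp$ on the right, and this gives (2).

\medskip
\textbf{Claim 3:} Let $\xi$ be as in Claim 2, and suppose that $\xi$ is tangent
on $X^{j-1}$ for some $j\ge1$. Then $\nu(q):=\Pi_q^\perp\xi(q)$ is Lipschitz on
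$X^j$.

Let $q,q'\in\oX^j$. Starting from $q_0:=q$, define a chain as follows: if
$q_a\in\oX^i$ with $i\ge1$, let $q_{a+1}$ be a nearest point to $q_a$ in
$X^{i-1}$. The chain ends at some $q_h\in X^0$ with $h\le N$. Apply Proposition
\ref{prop:velocity} to the tuple $(q',q_0,\dots,q_h)$, and put
\[
w_a:=\xi(q_a)-\dot q_a .
\]
Then $w_a\in T_{q_a}$ for $a\ge1$, and in particular $w_h=0$.

By the choice of $q_{a+1}$, the vector $q_a-q_{a+1}$ is orthogonal to
$T_{q_{a+1}}$. So (2) applies to it. Thus $\xi(q_a)-\xi(q_{a+1})$ and
$\dot q_a-\dot q_{a+1}$ both equal $\E(q_a-q_{a+1})$ up to
$O(\|q_a-q_{a+1}\|)$. The logarithms cancel, and
\begin{equation}
\|w_a-w_{a+1}\|\le C\|q_a-q_{a+1}\|\quad\mbox{for }0\le a<h.
\label{eq:cancel}
\end{equation}
Using \eqref{eq:chain} for $a=h-1,\dots,1$, we obtain $[w_1]_{q_1}\le C$. As
$\nu(q)=\Pi_q^\perp w_0$, formulas \eqref{eq:bracket} and \eqref{eq:cancel}
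give
\begin{equation}
\|\nu(q)\|\le\|\Pi_q^\perp w_1\|+\|w_0-w_1\|\le C\,d_{j-1}(q).
\label{eq:nu}
\end{equation}
Since $\nu=0$ on $X^{j-1}$, this is the Lipschitz estimate for pairs with one
point in $X^{j-1}$. It also shows that the tangent vector $w_0-\nu(q)$ is
within $C\,d_{j-1}(q)$ of $w_1$. One more use of \eqref{eq:chain} gives
\begin{equation}
[w_0-\nu(q)]_q\le C.
\label{eq:w0}
\end{equation}

It remains to compare $\nu(q)$ with $\nu(q')$. We may assume that
$d_{j-1}(q')\ge d_{j-1}(q)$. Put $r=\|q-q'\|$. Since $\dot q'\in T_{q'}$,
\begin{align*}
\nu(q')&=\Pi_{q'}^\perp w_0
-\Pi_{q'}^\perp\big(\xi(q)-\xi(q')-(\dot q_0-\dot q')\big)\\
&=\Pi_{q'}^\perp w_0+O(r)
&&\mbox{(by \eqref{eq:normal} and Proposition \ref{prop:velocity})}\\
&=\Pi_{q'}^\perp\nu(q)+O(r)
&&\mbox{(by \eqref{eq:bracket} and \eqref{eq:w0}).}
\end{align*}
Finally, \eqref{eq:verdier} and \eqref{eq:nu} give
\[
\|\Pi_{q'}\nu(q)\|\le\|\Pi_q^\perp\Pi_{q'}\|\,\|\nu(q)\|
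\le Cr\,\frac{d_{j-1}(q)}{d_{j-1}(q')}\le Cr .
\]
Hence $\|\nu(q')-\nu(q)\|\le Cr$, which proves Claim 3.

\medskip
\textbf{Claim 4:} There is $\Phi\in C^{1,1}$ such that $\xi=\nabla(W_0+\Phi)$
is tangent on $X$.

The set $X^0$ is finite, so a smooth $\Phi$ with compact support makes $\xi$
vanish there. We add the other pieces one at a time, in order of increasing
$j$. Suppose that $\xi$ is tangent on a set $Y$ with
$X^{j-1}\subset Y\subset X^j$, and let $M\subset\oX^j$ be the next piece. By
Claim 3, $\nu$ is Lipschitz on $X^j$, and it vanishes on $Y$. We check that
\[
|\langle\nu(p),q-p\rangle|\le C\|p-q\|^2\quad\mbox{for }p,q\in Y\cup M.
\]
If $p$ or $q$ lies in $Y$, then $\|\nu(p)\|\le C\|p-q\|$, which is enough. If
both lie in $M$, join them by a path $\gamma$ in $M$ of length at most
$C\|p-q\|$. Since $\nu(\gamma)\perp\gamma'$ almost everywhere,
\[
\langle\nu(p),q-p\rangle=\int\langle\nu(p)-\nu(\gamma(t)),\gamma'(t)\rangle\,dt
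=O(\|p-q\|^2).
\]
Theorem \ref{thm:whitney} now gives $\Phi_1\in C^{1,1}$ with $\nabla\Phi_1=\nu$
on $Y\cup M$. Replacing $\Phi$ by $\Phi-\Phi_1$ makes $\xi$ tangent on
$Y\cup M$. There are finitely many pieces, so Claim 4 holds.

Claims 2 and 4 together prove the theorem.
\end{proof}

\begin{thm}
\label{thm:potential}(A potential for the NIP) Let $f_1,\dots,f_m:\R^n\to\R$ be
locally Lipschitz and subanalytic, with $f_i(\bar x)=0$ for all $i$. There are
a neighborhood $U$ of $\bar x$, a constant $C$ and a $C^1$ function $V$ with
$V(\bar x)=0$ such that, for all distinct $x,y\in U$,
\begin{gather}
|\langle\nabla V(x),s\rangle-\E(f_i(x))|\le C|f_i(x)|
\quad\mbox{for all }i\mbox{ and }s\in\partial f_i(x),\label{eq:V1}\\
\|\nabla V(x)-\E(x-\bar x)\|\le C\|x-\bar x\|,\label{eq:V2}\\
\log\frac1{\|x-\bar x\|+\|y-x\|}-C\le
\frac{V(y)-V(x)-\langle\nabla V(x),y-x\rangle}{\frac12\|y-x\|^2}
\le\log\frac1{\|y-x\|}+C.\label{eq:V3}
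\end{gather}
In particular, $V$ is strongly convex near $\bar x$ and has its minimum there.
\end{thm}

\begin{proof}
Assume $\bar x=0$. Let $D$ be a closed ball about $0$, and let
$X\subset\R^{n+1}$ be the union of $D\times\{0\}$ and the graphs of the $f_i$
over $D$. Take $D$ so small that $X\subset\B(0,1/2)$. Stratify $X$ by Theorem
\ref{thm:strat} so that each of these $m+1$ sets is a union of strata. Let $W$
be given by Theorem \ref{thm:tangent}, let $V(x):=W(x,0)-W(0,0)$, and let $U$
be the interior of $D$. Then \eqref{eq:V3} follows from part (3) of that
theorem. Since $T_0=\{0\}$, parts (1) and (2) with $q=0$ give \eqref{eq:V2}.

Suppose that $f_i$ is differentiable at $x\in U$. Put $t=f_i(x)$, $q=(x,0)$ and
$e=(0,1)$. The stratum through $q$ lies in $D\times\{0\}$, so $e\perp T_q$.
Hence $\nabla W(q)=(\nabla V(x),0)$, and part (2) gives
\[
\nabla W(x,t)=\big(\nabla V(x),\E(t)\big)+O(|t|).
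\]
The stratum through $(x,t)$ lies in the graph of $f_i$, so $\nabla W(x,t)$ is
orthogonal to $(\nabla f_i(x),-1)$. As $\nabla f_i$ is bounded on $U$, this
proves \eqref{eq:V1} for $s=\nabla f_i(x)$. The inequality passes to limits and
to convex combinations, so it holds for all $s\in\partial f_i(x)$.
\end{proof}

\section{Locally convergent algorithm for the NIP}

The following algorithm contains \eqref{eq:step}. For $m=1$ and $\lambda_k=1$,
it is the algorithm of \cite{Pan14} without the shifts.

\begin{algorithm}
\label{alg:main}(Subgradient projections for the NIP) Let $x_0\in\R^n$ and
relaxation parameters $\lambda_k$ be given.

\textbf{Step 0:} Start with $k=0$.

\textbf{Step 1:} Choose any $I_k\subset\{1,\dots,m\}$. For each $i\in I_k$ with
$f_i(x_k)>0$, choose one or more, but finitely many, subgradients
$s\in\partial f_i(x_k)$. Let
\[
P_k:=\{x:f_i(x_k)+\langle s,x-x_k\rangle\le0\mbox{ for all chosen pairs }(i,s)\},
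\]
with $P_k=\R^n$ if no pair is chosen. Let $p_k$ be the projection of $x_k$ onto
$P_k$, and put $x_{k+1}:=x_k+\lambda_k(p_k-x_k)$.

\textbf{Step 2:} Replace $k$ by $k+1$ and repeat Step 1.
\end{algorithm}

\begin{thm}
\label{thm:main}(Local convergence of Algorithm \ref{alg:main}) Let
$f_1,\dots,f_m:\R^n\to\R$ be locally Lipschitz and subanalytic, and let
$\bar x$ solve \eqref{eq:NIP}. For all $\epsilon,\eta\in(0,1]$ there is
$\delta>0$ such that the following holds. If $\|x_0-\bar x\|\le\delta$ and all
$\lambda_k\in[\epsilon,2-\epsilon]$, then for every sequence of choices in
Step 1:
\begin{enumerate}
\item every $P_k$ is nonempty;
\item for every $k$,
\[
\|x_k-\bar x\|^2+\sum_{j<k}\lambda_j(2-\lambda_j)\|x_j-p_j\|^2
\le(1+\eta)\|x_0-\bar x\|^2;
\]
\item $x_k$ converges to a point $x_\infty$, and $f_i(x_\infty)\le0$ for every
$i$ that belongs to infinitely many $I_k$.
\end{enumerate}
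\end{thm}

\begin{proof}
Assume $\bar x=0$ and write $\ell_k=\|x_k-p_k\|$. Let $L\ge1$ be a Lipschitz
constant of all the $f_i$ near $0$. Whenever $x_k$ is near $0$ and $P_k$ is
nonempty, the inclusion $p_k\in P_k$ gives
\begin{equation}
f_i(x_k)\le L\ell_k\quad\mbox{for all }i\in I_k.
\label{eq:res}
\end{equation}
Inequalities with $f_i(0)<0$ are not violated near $0$, so they do not affect
the steps there. Let $V$ be the potential of Theorem \ref{thm:potential} for
the remaining ones.

\medskip
\textbf{Claim 1:} There are $r_1>0$ and $C_1$, depending only on the $f_i$ and
$\epsilon$, such that $\|x_k\|\le r_1$ implies $P_k\ne\emptyset$,
$\ell_k\le2\|x_k\|$ and
\begin{equation}
V(x_{k+1})\le V(x_k)-\tfrac12\lambda_k(2-\lambda_k)\,\ell_k^2
\Big(\log\frac1{\ell_k}-C_1\Big).
\label{eq:descent}
\end{equation}

If no pair is chosen, then $\ell_k=0$ and the last term is read as $0$.
Otherwise let $\varphi:=\max_{i\in I_k}f_i(x_k)>0$ and
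$\Lambda:=\log(1/\varphi)-C$, with $C$ as in \eqref{eq:V1}. Since
$\varphi\le L\|x_k\|$, we have $\Lambda\ge\log(1/\|x_k\|)-C-\log L$, which is
positive for small $r_1$. By \eqref{eq:V1}, every chosen pair satisfies
$\langle\nabla V(x_k),s\rangle\ge\Lambda f_i(x_k)$. In other words,
\[
y_k:=x_k-\Lambda^{-1}\nabla V(x_k)\in P_k .
\]
This point takes the place of the solution in the convex argument. It shows
that $P_k\ne\emptyset$. By \eqref{eq:V2}, it also gives
$\ell_k\le\|\nabla V(x_k)\|/\Lambda\le2\|x_k\|$ for small $r_1$. In particular
$\|x_{k+1}\|\le5\|x_k\|$, so we may assume $x_{k+1}\in U$.

The projection inequality $\langle x_k-p_k,y_k-p_k\rangle\le0$ and
\eqref{eq:res} give
\[
\langle\nabla V(x_k),x_k-p_k\rangle\ge\Lambda\ell_k^2
\ge\ell_k^2\Big(\log\frac1{\ell_k}-C-\log L\Big).
\]
By the upper bound in \eqref{eq:V3},
\[
V(x_{k+1})-V(x_k)\le-\lambda_k\ell_k^2\Big(\log\frac1{\ell_k}-C-\log L\Big)
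+\tfrac12\lambda_k^2\ell_k^2\Big(\log\frac1{\lambda_k\ell_k}+C\Big).
\]
As $\lambda_k\in[\epsilon,2-\epsilon]$, this yields \eqref{eq:descent}.

\medskip
\textbf{Claim 2:} Statements (1) and (2) hold if $\delta$ is small enough.

Let $r=\|x_0\|\le\delta\le r_1/2$. If $r=0$, the iterates do not move, so
assume $r>0$. Suppose that (2) holds for all indices $j<k$. Then
$\|x_j\|\le2r$ for these indices. Claim 1 shows that $P_j\ne\emptyset$,
$\ell_j\le4r$ and $\|x_k\|\le10r$. Sum \eqref{eq:descent} over $j<k$, and
estimate $V(x_k)$ and $V(x_0)$ by \eqref{eq:V3} with $x=0$. For a constant
$C_2$ independent of $k$ and $r$, we get
\[
\Big(\log\frac1r-C_2\Big)\Big(\|x_k\|^2+\sum_{j<k}\lambda_j(2-\lambda_j)\ell_j^2\Big)
\le\Big(\log\frac1r+C_2\Big)r^2 .
\]
If $\delta$ is small enough, this implies (2) for the index $k$. Claim 2
follows by induction.

\medskip
\textbf{Claim 3:} Statement (3) holds.

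By (2), the iterates are bounded and $\ell_k\to0$. Let $z$ be a cluster point,
and let $J:=\{i:f_i(z)\le0\}$. On some ball $\B(z,r_2)$, the functions $f_i$
with $i\notin J$ are bounded below by a positive constant. By \eqref{eq:res},
there is $k_1$ such that $I_k\subset J$ whenever $k\ge k_1$ and
$x_k\in\B(z,r_2)$.

The point $z$ solves the subsystem indexed by $J$. Let $\delta'$ be the radius
given by Claim 2 for this subsystem and this solution, with $\eta=1$. Take
$k_0\ge k_1$ with $\|x_{k_0}-z\|\le\min\{\delta',r_2/2\}$. By induction, each
later step is a step of the algorithm for the subsystem, and
\[
\|x_k-z\|\le\sqrt2\,\|x_{k_0}-z\|\quad\mbox{for all }k\ge k_0 .
\]
The right side can be made arbitrarily small, so $x_k\to z$. The assertion
about $f_i(x_\infty)$ follows from \eqref{eq:res}.
\end{proof}

The applications named in the introduction are the cases $f_i=|g_i|$ with $g_i$
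analytic, and $f_1=f-\min f$. The next bound depends on the dimension and on
the singularities only through $\delta$.

\begin{cor}
\label{cor:tol}(Termination at a given tolerance) In Theorem \ref{thm:main},
let $\lambda_k=1$, and let each $I_k$ contain an index maximizing $f_i(x_k)$.
Let $L$ be a Lipschitz constant of the $f_i$ on a neighborhood of
$\B(\bar x,2\delta)$. Then for every $\tau>0$ there is
\[
k\le(1+\eta)\,L^2\|x_0-\bar x\|^2/\tau^2
\]
with $\max_if_i(x_k)\le\tau$.
\end{cor}

\begin{proof}
By \eqref{eq:res}, each earlier iteration adds at least $\tau^2/L^2$ to the sum
in Theorem \ref{thm:main}(2).
\end{proof}

We close with examples showing the limits of these results.

\begin{example}
\label{ex:rate}(The rate cannot be improved) For an integer $p\ge1$, let
\[
f(t,u)=\min\{3|u|,\;|u|+t^{2p}\}.
\]
The solution set is the $t$-axis, and $f$ is at least the distance to it. So a
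linear error bound holds. Let $t>0$ be small and $t^{2p}/2<|u|<2t^{2p}$. Near
such a point $f=|u|+t^{2p}$, and the linearization at the nearest solution
$(t,0)$ has the value $t^{2p}>0$. With $a=2pt^{2p-1}$, the step \eqref{eq:step}
with $\lambda_k=1$ gives
\[
t_+=t-a\,\frac{|u|+t^{2p}}{1+a^2}\quad\mbox{and}\quad
|u_+|=\frac{t^{2p}-a^2|u|}{1+a^2}.
\]
Thus $t-t_+\asymp t^{4p-1}$, and $|u_+|/t_+^{2p}\to1$ as $t\to0$. The iterates
remain in the region considered, with $t_k\asymp k^{-1/(4p-2)}$ and
$f(t_k,u_k)\asymp k^{-p/(2p-1)}$. The convergence is not linear, despite the
error bound. Letting $p\to\infty$ shows that the exponent $2$ of $1/\tau$ in
Corollary \ref{cor:tol} cannot be lowered.
\end{example}

\begin{example}
(The hypotheses are needed) In each case below, $n=1$ and $\bar x=0$.
\begin{enumerate}
\item The value $\lambda_k=2$ must be excluded. For $f(x)=|x-x^3|$ it gives
$x_{k+1}=-x_k(1+x_k^2)/(1-3x_k^2)$, so the iterates leave $(-1/2,1/2)$ from
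every $x_0\ne0$ in that interval.
\item Smoothness cannot replace subanalyticity. The $C^\infty$ function
$f(x)=e^{-1/x^2}(2+\sin x^{-3})$, with $f(0)=0$, has critical points with $f>0$
arbitrarily close to $0$. At these points $P_k$ is empty.
\item Satisfied inequalities cannot in general be included in $P_k$. For
$f_1=x$ and $f_2=-x^2$, the two linearizations at $x_k>0$ read $x\le0$ and
$x\ge x_k/2$.
\end{enumerate}
\end{example}

\end{document}
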